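\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FREE}{\mathrm{OPT}_{\mathrm{free}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\DG}{\textsc{DGreedy}}
\newcommand{\DGp}{\textsc{DGreedy}$^{+}$}

\title{A Short Analysis of Online Non-Centroid Clustering\\ with Delays and Stochastic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online non-centroid clustering with delays, points arrive at random in a finite metric space and must be placed in clusters of prescribed sizes $n_1\ge\dots\ge n_k$, at a cost for both distance and waiting. Cohen (2026) states that a greedy algorithm has ratio-of-expectations at most $\frac{8}{1-e^{-2}}\cdot\frac{n_1-1}{n_k-1}$. We give a short proof of the better bound $8\cdot\frac{n_1-1}{n_k-1}$, based on a packing argument and one comparison of two products. For clusters of size two, this proves Cohen's theorem as stated. For general sizes the printed statement is false, and we prove it with two corrections: the algorithm must prefer joining a cluster to opening one, and the offline benchmark must obey a timing inequality on which the original proof already relies. Counterexamples show that neither correction can be dropped. Without the restriction on the benchmark, the ratio is still at most the constant $20n_1(n_1-1)$.
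\end{abstract}

\section{Introduction}

A gaming platform that sorts incoming players into teams can often find better teammates by waiting, but the players pay for the wait. Cohen~\cite{cohen} models this trade-off as \emph{online non-centroid clustering with delays}. Players are points of a finite metric space, drawn from a fixed but unknown distribution, and teams are clusters of prescribed sizes $n_1\ge\dots\ge n_k\ge2$. The main result of that paper \cite[Theorem~3]{cohen} says that, for bounded cluster sizes, a greedy algorithm called \DG{} has ratio-of-expectations at most
\begin{equation}\label{eq:claimed}
\frac{8}{1-e^{-2}}\cdot\frac{n_1-1}{n_k-1}\;\approx\;9.25\cdot\frac{n_1-1}{n_k-1}.
\end{equation}
The argument follows the analysis of greedy matching by Mari, Paw{\l}owski, Ren and Sankowski~\cite{mari}. It gives each location a radius, divides the points into early and late ones, follows each kind through the algorithm's decisions, and estimates the online and offline costs separately in terms of the radii.

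\paragraph{Contributions.}
We prove the bound $8(n_1-1)/(n_k-1)$ without radii and without following the fate of individual points (Theorem~\ref{thm:main}). The algorithm's delay is charged to a quantity $\tau_i$ that depends only on the input: the time until another point lands in a ball that grows around point~$i$. The optimum pays for the distance $c_i$ from $i$ to its nearest neighbour in space and time. A one-line comparison gives $\E[\tau_i]\le2\,\E[c_i]$. The whole proof is in Section~\ref{sec:main}.

The statement in \cite{cohen} cannot be proved verbatim, because it is false in general. We make two corrections.
\begin{enumerate}
\item \emph{Joining takes priority over opening.} As printed, \DG{} may open a new cluster for a point that could join an existing one. It can then run out of empty clusters early, and its ratio is unbounded (Proposition~\ref{prop:printed}).
\item \emph{The benchmark obeys the timing inequality \eqref{eq:timing} below.} The lower bound in \cite{cohen} rests on this inequality, which does not hold for all offline solutions. If it is not imposed, no online algorithm achieves \eqref{eq:claimed} for all cluster sizes (Proposition~\ref{prop:benchmark}).
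\end{enumerate}
For clusters of size two, neither correction changes anything. For all bounded sizes, the qualitative claim of a constant ratio also holds against the unrestricted benchmark (Theorem~\ref{thm:free}).

\section{Related Work}

Clusters of size two give \emph{min-cost perfect matching with delays}, introduced by Emek, Kutten and Wattenhofer~\cite{emek}. Melnyk, Wang and Wattenhofer~\cite{melnyk} extended it to larger groups, each formed at a single moment. Under adversarial arrivals no constant competitive ratio is possible~\cite{ashlagi}. Ahmadian et al.~\cite{ahmadian} obtain a deterministic $O(\log n)$ ratio. Like us, they bound the number of pending requests at each moment by using their pairwise separation, but they charge this number to a dual solution.

The closest work is \cite{cohen} and its predecessor \cite{mari}. For matching under Poisson arrivals, \cite{mari} proves the ratio $16/(1-e^{-2})$ for the greedy algorithm, and $8/(1-e^{-2})$ for an algorithm that knows the arrival rates. We take three ingredients from these two papers and reprove what we need: the bound of distance cost by delay cost, the nearest-neighbour lower bound, and the two-sided extension of the input. The picture of growing balls is also theirs. Writing total delay as a sum of queue lengths is the identity behind Little's law~\cite{little}. Lemmas~\ref{lem:packing}--\ref{lem:compare} replace the rest of their analysis.

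\section{Preliminaries}\label{sec:prelim}

Let $(\X,d)$ be a finite metric space. Independently in each round $t=1,2,\dots$, one point arrives at location $x$ with probability $p_x$, and no point arrives with probability $1-p$, where $p=\sum_xp_x\in(0,1]$. The input consists of the first $n$ points. Point $i$ has location $\ell_i$ and arrival round $t_i$, and its \emph{age} in round $t$ is $t-t_i$.

There are $k$ clusters, to be filled to sizes $n_1\ge\dots\ge n_k\ge2$ with $\sum_mn_m=n$. The sizes stay bounded as $n$ grows. An empty cluster is \emph{opened} by assigning at least two points to it in the same round, and further points may \emph{join} it later.\footnote{This is how clusters are opened by the algorithm of \cite{cohen} and by its optimal solutions (Claim~1 there). If a single point could open a cluster, the offline optimum would sort the points by location without waiting and pay $O(1)$ in total.} A cluster is \emph{partly filled} if it is neither empty nor full. A point is \emph{pending} from its arrival until its irrevocable assignment, and its \emph{delay} $w_i$ is its age at assignment. A solution pays the sum, over its clusters $C$, of
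\[
\cost(C)=\sum_{\{i,j\}\subseteq C}\bigl[d(\ell_i,\ell_j)+w_i+w_j\bigr].
\]
Summing over ordered pairs instead would double every cost and change no ratio.

Let $\FREE$ be the least cost of any offline solution. Let $\OPT\ge\FREE$ be the least cost of an offline solution satisfying
\begin{equation}\label{eq:timing}
w_i+w_j\ge|t_i-t_j|\qquad\text{whenever $i$ and $j$ share a cluster.}
\end{equation}
This is inequality~(8) in the proof of \cite[Lemma~5]{cohen}. It holds whenever each cluster is formed in a single round, so $\OPT=\FREE$ if $n_1=2$. The \emph{ratio-of-expectations} of an algorithm with cost $\ALG$ is $\limsup_{n\to\infty}\E[\ALG]/\E[\OPT]$.

The gaps $t_{i+1}-t_i$ and the locations $\ell_i$ form two independent i.i.d.\ sequences. For the analysis, we extend both to all $i\in\mathbb Z$. Seen from any point $i$, the rounds $t_i+h$ with $h\neq0$ are then independent of each other and of $\ell_i$, and each brings a point at $x$ with probability $p_x$.

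\section{A Constant Competitive Algorithm}\label{sec:main}

Algorithm~\ref{alg} uses the two distance tests of \DG. It differs only in that a point able both to join and to open always joins. The processing order and the choices of cluster and partner are arbitrary, so the cheapest choices made in \cite{cohen} are allowed. If $n_1=2$, no cluster is ever partly filled and the analysis applies to \DG{} itself.

\begin{algorithm}[ht]
\caption{\DGp: round $t$, after the arrival (if any)}\label{alg}
\begin{algorithmic}[1]
\For{each point $i$ that is still pending when its turn comes}
  \If{a partly filled cluster $C$ has $d(\ell_i,\ell_j)\le(t-t_i)+w_j$ for all $j\in C$}
    \State Add $i$ to such a cluster.
  \ElsIf{a cluster is empty and a pending $j\ne i$ has $d(\ell_i,\ell_j)\le(t-t_i)+(t-t_j)$}
    \State Open an empty cluster with $i$ and such a $j$. Call $i$ its \emph{founder}.
  \EndIf
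\EndFor
\end{algorithmic}
\end{algorithm}

The tests ensure that
\begin{equation}\label{eq:mates}
d(\ell_i,\ell_j)\le w_i+w_j\qquad\text{whenever $i$ and $j$ share a cluster.}
\end{equation}

\paragraph{Geometric Interpretation.}
Let a ball grow around each point at unit speed, without ever stopping. The \emph{cone} of $i$ is the set of points that land in its ball, that is, the points $j$ with $d(\ell_i,\ell_j)\le t_j-t_i$. It contains $i$, and by the triangle inequality it contains the cone of each of its members. In the extended sequence, define
\[
\tau_i=\min\{t_j-t_i:\ j\ne i\text{ lies in the cone of }i\},\qquad
c_i=\min_{j\ne i}\bigl[d(\ell_i,\ell_j)+|t_i-t_j|\bigr].
\]
Their laws do not depend on $i$. Both are at least $1$ and at most the wait for the next arrival at $\ell_i$, so their means are finite.

\subsection{Upper Bounding the Algorithm's Cost}

Let $P_t$ be the set of points pending at the end of round $t$, so that $\sum_{i=1}^nw_i=\sum_t|P_t|$. Call round $t$ \emph{regular} if $t<t_n$ and some cluster is still empty at its end.

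\begin{lemma}\label{lem:packing}
On every input, $\sum_{t\text{ regular}}|P_t|\le\sum_{j=1}^n\tau_j$.
\end{lemma}
\begin{proof}
Fix a regular round $t$. Map each $i\in P_t$ to the last point $j$ of its cone that has arrived by round $t$, possibly $i$ itself. Then $1\le j\le n$. Also $t_j\le t<t_j+\tau_j$, because the cone of $j$ lies inside the cone of $i$. If two points $i\ne i'$ had the same image $j$, then
\[
d(\ell_i,\ell_{i'})\le(t_j-t_i)+(t_j-t_{i'})\le(t-t_i)+(t-t_{i'}),
\]
and $i$ would have been assigned at its turn, since a cluster was empty. So the map is injective, and $|P_t|\le|\{1\le j\le n:\ t_j\le t<t_j+\tau_j\}|$. Now sum over $t$.
\end{proof}

The other rounds contribute only a constant. Fix an integer $D\ge1$ that is at least the diameter of $\X$, and put $K=D\bigl(D+n_1|\X|(D+1)\bigr)$.

\begin{lemma}\label{lem:end}
On every input, $\sum_{t\text{ not regular}}|P_t|\le K$. In particular, every point is eventually assigned.
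\end{lemma}
\begin{proof}
The number of free places always equals the number of unassigned points, including those yet to arrive. Suppose that $i\in P_t$ has age at least $D$, so that it passes every distance test. At its turn no cluster was partly filled. Hence some cluster was empty, and hence no other point was pending. That cluster stays empty in round $t$, and it has at least two places, so some point has yet to arrive. Thus $t$ is regular.

Each point therefore contributes at most $D$ to the sum. A contributing point either arrives in one of the $D$ rounds ending with $t_n$, or is still unassigned just after the last empty cluster is opened. It remains to show that at most $|\X|(D+1)$ clusters are partly filled at that moment.

Label each cluster by $(\ell_i,\min\{w_i,D\})$, where $i$ is its founder. Suppose that two partly filled clusters have the same label, with the earlier one, $C$, founded by $i'$ and the later one by $i$. By \eqref{eq:mates}, every $j\in C$ satisfies
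\[
d(\ell_i,\ell_j)=d(\ell_{i'},\ell_j)\le\min\{w_{i'},D\}+w_j\le w_i+w_j .
\]
So $i$ could have joined $C$ and would not have founded a cluster. The labels are thus distinct, and there are only $|\X|(D+1)$ possible labels.
\end{proof}

\begin{theorem}\label{thm:upper}
The cost of \DGp{} satisfies $\E[\ALG]\le2(n_1-1)\bigl(n\,\E[\tau_1]+K\bigr)$.
\end{theorem}
\begin{proof}
By \eqref{eq:mates}, each pair in a cluster costs at most $2(w_i+w_j)$, and each point is in at most $n_1-1$ pairs. So $\ALG\le2(n_1-1)\sum_t|P_t|$, and Lemmas~\ref{lem:packing} and~\ref{lem:end} apply.
\end{proof}

\subsection{Lower Bounding the Optimal Cost}

\begin{theorem}\label{thm:lower}
$\E[\OPT]\ge\frac12(n_k-1)\,n\,\E[c_1]$.
\end{theorem}
\begin{proof}
By \eqref{eq:timing}, each pair in a cluster costs at least $d(\ell_i,\ell_j)+|t_i-t_j|\ge(c_i+c_j)/2$, and each point is in at least $n_k-1$ pairs.
\end{proof}

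\subsection{The Ratio-of-Expectations}

The event $c_i>u$ says that a region of space-time reaching $u$ rounds into the past and $u$ rounds into the future holds no other point. Moved $u$ rounds forward, this region fits inside the first $2u$ rounds of the cone of $i$. The next proof is the discrete form of this observation.

\begin{lemma}\label{lem:compare}
$\E[\tau_1]\le2\,\E[c_1]$.
\end{lemma}
\begin{proof}
Condition on $\ell_1=x$. Let $g(r)$ be the probability that a given round brings no point within distance $r$ of $x$. This function is non-increasing. For real $u\ge0$ and $q=\lfloor u\rfloor$,
\begin{equation}\label{eq:tails}
\Prob[c_1>u]=\prod_{h=1}^{q}g(u-h)^2\ \ge\ \prod_{h=1}^{q}g(h)^2\ \ge\ \prod_{h=1}^{2q}g(h)=\Prob[\tau_1>2q]\ \ge\ \Prob[\tau_1>2u].
\end{equation}
The first inequality uses $g(u-h)\ge g(q+1-h)$, and the second uses $g(h)\ge g(q+h)$. Integrate over $u$ and average over $x$.
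\end{proof}

\begin{theorem}\label{thm:main}
For every finite metric space, every arrival distribution and every $n$, \DGp{} satisfies
\[
\frac{\E[\ALG]}{\E[\OPT]}\le\frac{8(n_1-1)}{n_k-1}+\frac{4(n_1-1)K}{n}.
\]
Its ratio-of-expectations is therefore at most $8(n_1-1)/(n_k-1)$, and at most $8$ for equal cluster sizes.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} and Lemma~\ref{lem:compare} give
\begin{equation}\label{eq:alg}
\E[\ALG]\le4(n_1-1)\,n\,\E[c_1]+2(n_1-1)K.
\end{equation}
Divide by the bound of Theorem~\ref{thm:lower}, and use $(n_k-1)\E[c_1]\ge1$ in the second term.
\end{proof}

\section{Extensions}

\subsection{Matching under Poisson Arrivals}

In \cite{mari}, requests arrive in continuous time with rate $\lambda_x$ at location $x$. The greedy algorithm matches two pending requests once their ages add up to their distance. The proof of Lemma~\ref{lem:packing} applies at every time $t<t_n$, with an integral in place of the sum. After $t_n$, at most $|\X|$ requests remain and each waits at most $D$ longer. Given $\ell_1=x$, put
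\[
F(u)=\exp\Bigl(-\int_0^u\sum_{y:\,d(x,y)\le h}\lambda_y\,dh\Bigr).
\]
The integrand is non-decreasing, so \eqref{eq:tails} becomes $\Prob[c_1>u]=F(u)^2\ge F(2u)=\Prob[\tau_1>2u]$. The remaining steps are unchanged. The greedy algorithm thus has ratio-of-expectations at most $8$, which improves the bound $16/(1-e^{-2})\approx18.5$ of \cite[Theorem~1]{mari}.

\subsection{The Unrestricted Benchmark}

\begin{theorem}\label{thm:free}
\DGp{} satisfies $\limsup_{n\to\infty}\E[\ALG]/\E[\FREE]\le20n_1(n_1-1)$.
\end{theorem}
\begin{proof}
By \eqref{eq:alg}, it suffices to show that $\E[\FREE]\ge n\E[c_1]/(5n_1)$. For $p_x>0$, let $\mu(x)=\E[c_1\mid\ell_1=x]$. Since $c_1$ is $1$-Lipschitz in $\ell_1$ and the other points are independent of $\ell_1$, the function $\mu$ is $1$-Lipschitz.

Fix $x$ and let $G(u)=\Prob[c_1>u\mid\ell_1=x]$. In the product formula \eqref{eq:tails} for $G(u+v)$, the first $\lfloor u\rfloor$ factors multiply to at most $G(u)$, and the next $\lfloor v\rfloor$ to at most $G(v)$. So $G(u+v)\le G(u)G(v)$. For $u>0$ this gives $\mu(x)=\int_0^\infty G\le u\sum_{h\ge0}G(u)^h$, and hence $1-G(u)\le u/\mu(x)$. Put $Z_i=\max\{0,\mu(\ell_i)/n_1-c_i\}$. Then
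\[
\E[Z_i\mid\ell_i=x]=\int_0^{\mu(x)/n_1}(1-G(u))\,du\le\frac{\mu(x)}{2n_1^2}.
\]

Take a cluster $C$ of an optimal solution, and two points $a,b$ that opened it. They were assigned in the same round, so $w_a+w_b\ge|t_a-t_b|$. By the triangle inequality, the distances in $C$ add up to at least $(|C|-1)d(\ell_a,\ell_b)$. Hence $\cost(C)\ge(|C|-1)c_a\ge|C|c_a/2$, and
\[
\frac1{n_1}\sum_{i\in C}\mu(\ell_i)\le\frac1{n_1}\sum_{i\in C}d(\ell_i,\ell_a)+|C|(c_a+Z_a)\le\frac52\cost(C)+n_1\sum_{i\in C}Z_i .
\]
Summing over the clusters and taking expectations gives $n\E[c_1]/n_1\le\frac52\E[\FREE]+n\E[c_1]/(2n_1)$, as required.
\end{proof}

\section{Why the Two Corrections Are Needed}

Nothing above depends on this section. In both examples all clusters have the same size $s$, so \eqref{eq:claimed} is less than $9.26$.

\subsection{The Benchmark}

\begin{proposition}\label{prop:benchmark}
With a single location and $s\ge4$, every online algorithm has
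\[
\liminf_{n\to\infty}\frac{\E[\ALG]}{\E[\FREE]}\ge\frac{1-(1-p)^{s-1}}{p}.
\]
This exceeds $9.5$ for $s=11$ and $p=0.01$, and it tends to $s-1$ as $p\to0$.
\end{proposition}
\begin{proof}
Every solution costs $s-1$ times its total delay. Call a round $t\le t_n$ \emph{busy} if it starts with a pending point. Among two points that open a cluster, the later one arrives in a busy round, so at least $k$ busy rounds bring an arrival. Whether a round is busy is decided before it starts. The expected number of busy rounds, and so the expected online delay, is therefore at least $k/p$.

Offline, cut the input into $k$ blocks of $s$ consecutive points. In the first block, open clusters with points $1,2$ and with points $3,4$. In each other block except the last, open one cluster with the two consecutive points that are closest in time. All other points join on arrival. This is feasible, because each block after the first starts with $s$ free places in opened clusters. The least of $s-1$ gaps has mean $1/(1-(1-p)^{s-1})$, so the expected total delay is $2/p+(k-2)/(1-(1-p)^{s-1})$.
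\end{proof}

\subsection{The Priority Rule}

The printed \DG{} \cite[Algorithm~1]{cohen} treats a point that can both join and open as follows. It opens a cluster if this adds no more to the cost than the cheapest join, and otherwise it leaves the point pending. A point with only one kind of option takes it.

\begin{proposition}\label{prop:printed}
For $s=32$, the ratio-of-expectations of the printed \DG{} is not bounded by any constant independent of the metric space. This holds against both benchmarks, for every processing order and every tie-breaking rule.
\end{proposition}
\begin{proof}
Take two stars $A$ and $B$, each with a centre and $10^4$ leaves. Within a star, each leaf is at distance $1$ from the centre and $2$ from the other leaves. Locations in different stars are at distance $L\ge3$. A round brings a point at the centre of $A$, a uniform leaf of $A$, the centre of $B$, or a uniform leaf of $B$ with probabilities $\frac14,\frac14,\frac18,\frac18$. We show that $A$ takes more than its share of the clusters.

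\emph{The run.} Call a cluster \emph{standard} if it is opened by a leaf point of delay $1$ and a point of delay $0$ at the centre of the same star. Call it \emph{private} if it is opened by two points at one leaf, with delays $1$ and $0$. Suppose that each round starts with an empty cluster and with a partly filled standard cluster in each star. We claim that the only point pending at the start of a round, if any, is a leaf point from the previous round, and that the round proceeds as follows.
\begin{enumerate}
\item[(a)] If the new point is at the pending point's leaf or at the centre of its star, the two open a cluster.
\item[(b)] Otherwise the pending point, if any, joins a standard cluster of its star. So does a new point at a centre. A new leaf point joins a partly filled private cluster of its leaf if there is one, and otherwise stays pending.
\end{enumerate}
This follows by induction. All ages and delays are at most $1$, so the stars do not interact. A standard cluster accepts centre points of age $0$ and leaf points of age $1$, but not leaf points of age $0$. A private cluster accepts only points at its own leaf, and a point left pending has no such cluster available. In case (a), opening costs at most $2$, while any available join is into a standard cluster and costs at least $2$. In case (b), no pair passes the test for opening, and at most one point per star joins a standard cluster.

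\emph{Counting.} Among the first $t$ rounds, let $M_S(t)$ count the arrivals in star $S$. Let $H_S(t)$ count the rounds in which the centre of $S$ follows a leaf of $S$, and let $R(t)$ count those in which a leaf follows itself. There are at most $R$ private clusters, so at most $sR$ leaf points are assigned on arrival. Hence $S$ has between $H_S-sR$ and $H_S$ standard clusters, and these have at least $\Phi_S=s(H_S-sR)-M_S$ free places. By the strong law of large numbers, applied separately to even and odd rounds, almost surely
\[
\frac{(M_A,M_B,H_A,H_B,R)}{t}\longrightarrow\Bigl(\frac12,\ \frac14,\ \frac1{16},\ \frac1{64},\ \frac{5}{64\cdot10^4}\Bigr).
\]
So both $\Phi_A$ and $\Phi_B$ tend to infinity, and their infima are almost surely finite.

Choose $J$ such that both infima exceed $-30J$ with positive probability. Let the input start with $J$ copies of the pattern: leaf of $A$, centre of $A$, leaf of $B$, centre of $B$. These rounds follow (a) and (b) without needing any join, and they raise each $\Phi_S$ to $30J$. The later increments are distributed as in a fresh input. So, with a probability $\pi>0$ that depends on neither $L$ nor $n$, the input starts in this way and $\Phi_A(t),\Phi_B(t)>0$ for all $t\ge4J$.

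On this event, (a) and (b) describe the run until all $k$ clusters are open. That happens by round $t_n$, since at most one point is left pending in any round. At least $H_A-sR$ clusters are opened in $A$ and at most $H_B+R$ in $B$. The ratio of these two numbers tends to a limit above $3$, so for large $n$ at most $k/4$ clusters are opened in $B$. But $B$ receives $(\frac13-o(1))n$ points. Thus $(\frac1{12}-o(1))n$ of them must join clusters opened in $A$, at a cost of at least $L$ each. By Fatou's lemma, $\liminf\E[\ALG]/n\ge\pi L/12$.

\emph{The optimum.} Group the points of each star into consecutive blocks of $s$, and let any leftover points form one more cluster. Form each cluster when its last point arrives, so that \eqref{eq:timing} holds. The total delay is at most $3st_n$, where $\E[t_n]=4n/3$, and the distances add up to at most $sn+s^2L$. So $\limsup\E[\OPT]/n$ is bounded independently of $L$, and $L$ can be as large as we like.
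\end{proof}

\section{Conclusions and Future Work}

The constant ratio of greedy clustering comes from two facts: pending points have disjoint balls, and the wait for an arrival in a growing ball is on average at most twice the space-time distance to the nearest neighbour. The priority rule serves only to stop partly filled clusters from piling up. We do not know the best constant in Theorem~\ref{thm:main}, even for matching. Against the unrestricted benchmark with clusters of size $s\ge4$, the best ratio of an online algorithm lies between $s-1$ and $20s(s-1)$, and it would be interesting to close this gap.

\end{document}
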